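# Sample regions over which the generalized simplex gradient converges to a subgradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the shapes of sample region for which the generalized simplex gradient (GSG) ad infinitum of every convex function tends to a subgradient as the region shrinks. Among regions that are star-shaped about the reference point, they are the centrally symmetric regions in $\mathbb R^2$, and only the centered ellipsoids in $\mathbb R^n$, $n\ge3$. Every other such region fails on a maximum of three linear functions. We then consider well-conditioned sets of $N$ points in dimension $n\geq3$. For a maximum of any fixed number $m\ge 3$ of smooth functions, the smallest worst-case distance from the limiting GSG to the subdifferential has exact order $N^{-(n+2)/(2n-2)}$. In $\mathbb R^3$, this order, $N^{-5/4}$, is also exact for the class of all convex functions.

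## 1 Introduction

Derivative-free methods often replace the gradient by the slope of a linear least-squares fit, the *generalized simplex gradient* (GSG) [Reg15]. Hare, Jarry-Bolduc and Planiden [HJP21] study the GSG *ad infinitum*, which is its limit as the sample points fill a hyperrectangle or a ball. They bound its error for smooth functions, and observe that second-order accuracy comes from centering the reference point, whichever of the two shapes is used.

Many objective functions have kinks, and simplex gradients are applied to them too [CDV08]. At a kink, a natural requirement is that the GSG approach a subgradient as the sample region shrinks. This paper asks which shapes meet that requirement.

Two positive cases are known. Over a centered ball, the limit is the Steiner point of the subdifferential, and the Steiner point of a compact convex set belongs to that set [Sch14]. In the plane, Khan and Yuan [KY20] prove that the four directions $\pm e_1,\pm e_2$ produce a Clarke subgradient of any locally Lipschitz, directionally differentiable function. They also show by example that the corresponding six directions fail in $\mathbb R^3$. Theirs is the closest earlier work.

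Two classical characterizations are related. Schneider [Sch71] characterizes the Steiner point using equivariance under rigid motions, which we do not assume. Eaton [Eat86] characterizes spherical distributions by the vanishing of conditional means. His condition involves all functions of a linear form, whereas only sublinear functions survive when a sample region shrinks.

We give a complete answer for star-shaped regions and, more generally, for sampling measures (Theorem 4.1). If at most two smooth pieces are active, or if $n=2$, then central symmetry is necessary and sufficient. If $n\ge3$ and three pieces may be active, then the region must be a centered ellipsoid. In particular, the centered cube fails, however densely it is sampled.

The proof gives a stability estimate, which leads to the optimal error for $N$ well-conditioned points (Theorem 5.4). The exponent is the one that governs approximation of a ball by zonotopes. For that problem, the lower bound is due to Bourgain, Lindenstrauss and Milman [BLM89], and the matching upper bounds to Matoušek [Mat96] and Siegel [Sie23]. We borrow their general strategies, spherical harmonics and partial colouring. Their theorems concern the functions $x\mapsto|a^\top x|$, on which every symmetric sample set already gives a subgradient. Our main new tool is an identity (Lemma 3.4) that recovers the even part of the sampling measure from errors on triangles.

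Section 2 fixes notation. Section 3 proves the stability estimate, and Section 4 classifies sample regions. Section 5 treats finite sample sets, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Notation

Throughout, $n\ge2$. The unit sphere of $\mathbb R^n$ is $\mathbb S$, its uniform probability measure is $\sigma$, and its Laplace–Beltrami operator is $\Delta$. The orthogonal projection onto a subspace $E$ is $P_E$.

The support function of a nonempty compact convex set $K$ is $h_K(x)=\max_{a\in K}a^\top x$. We write $\mathcal K_\infty$ for the family of such sets contained in the unit ball, and $\mathcal K_m$ for those that are convex hulls of at most $m$ points. Positive constants $c,C$ may change from line to line. They depend only on $n$, and in Section 5.2 also on $m$.

For a function $\psi$ on $\mathbb S$, let $\psi_k$ be its spherical harmonic component of degree $k$, and put
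$$\|\psi\|_{H^s}^2=\sum_{k\ge0}(1+k)^{2s}\|\psi_k\|_{L^2(\sigma)}^2 .$$
For a probability measure $\nu$ on $\mathbb S$, let $\nu_k$ be the harmonic of degree $k$ such that $\int Y\,d\nu=\int Y\nu_k\,d\sigma$ for all harmonics $Y$ of degree $k$. Define
$$\mathcal D(\nu)^2=\sum_{k\ge1}k^{-(n+2)}\|\nu_k\|_{L^2(\sigma)}^2 .$$
Then $\mathcal D(\nu)=0$ if and only if $\nu=\sigma$. For smooth $\psi$, the Cauchy–Schwarz inequality gives
$$\Big|\int\psi\,d\nu-\int\psi\,d\sigma\Big|\le\mathcal D(\nu)\,\|\psi\|_{H^{(n+2)/2}}. \tag{1}$$

### 2.2 Definitions and minor results

A *sampling measure* is a finite, compactly supported, nonnegative Borel measure $\mu$ on $\mathbb R^n$ for which $M=\int xx^\top d\mu$ is invertible. Its *condition number* is $\kappa=\|M^{1/2}\|\,\|M^{-1/2}\|$.

**Definition 2.1 (GSG over a measure).** The GSG of $f$ at $x^0$ over $\mu$, at scale $t>0$, is
$$\nabla_sf(x^0;\mu,t)=M^{-1}\int x\,\frac{f(x^0+tx)-f(x^0)}{t}\,d\mu(x).$$

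If $\mu$ counts the columns of a matrix $S\in\mathbb R^{n\times N}$ of full row rank, this is the usual GSG over $tS$, and $\kappa=\kappa(S)=\|S\|\|S^\dagger\|$. If $\mu$ is Lebesgue measure on $\Omega$, it is the GSG ad infinitum over $x^0+t\Omega$. For continuous $f$, this is the limit over finite sample sets that become uniformly distributed in that region. In these two cases we write $S$ or $\Omega$ in place of $\mu$.

Suppose that, near $x^0$, the function $f$ is either finite and convex or a maximum of finitely many $\mathcal C^1$ functions. Its directional derivative at $x^0$ is then $h_K$, where $K=\partial f(x^0)$ is the Clarke subdifferential. For a finite maximum, $K$ is the convex hull of the active gradients. By dominated convergence,
$$\lim_{t\downarrow0}\nabla_sf(x^0;\mu,t)=G_\mu(K),\qquad\text{where}\quad G_\mu(K)=M^{-1}\int x\,h_K(x)\,d\mu(x).$$
The map $G_\mu$ is additive under Minkowski sums, positively homogeneous and continuous in the Hausdorff metric. It also satisfies $G_\mu(\{a\})=a$.

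**Definition 2.2 (Defect).** For $m\in\{2,3,\dots,\infty\}$, let
$$\varepsilon_m(\mu)=\sup_{K\in\mathcal K_m}\operatorname{dist}\big(G_\mu(K),K\big).$$

Thus $\varepsilon_m(\mu)$ is the best constant in the error bound
$$\operatorname{dist}\Big(\lim_{t\downarrow0}\nabla_sf(x^0;\mu,t),\ \partial f(x^0)\Big)\le\varepsilon_m(\mu)\,L$$
for $L$-Lipschitz finite maxima with at most $m$ active pieces. When $m=\infty$, it is the best constant for $L$-Lipschitz convex functions. To see that it cannot be improved, take $f=h_K$ and $x^0=0$, for which the GSG does not depend on $t$.

A probability measure $\nu$ on $\mathbb S$ is *isotropic* if $n\int uu^\top d\nu=\operatorname{Id}$. In that case $G_\nu(K)=n\int u\,h_K(u)\,d\nu$. The *directional measure* $\nu$ of a sampling measure $\mu$ is defined by
$$\int\psi\,d\nu=\frac1n\int_{x\neq0}\psi\Big(\frac{y}{\|y\|}\Big)\|y\|^2\,d\mu(x),\qquad y=M^{-1/2}x .$$

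**Lemma 2.3.** *The directional measure $\nu$ is isotropic, and $\kappa^{-1}\varepsilon_m(\nu)\le\varepsilon_m(\mu)\le\kappa\,\varepsilon_m(\nu)$.*

*Proof.* We have $n\int uu^\top d\nu=\int yy^\top d\mu=\operatorname{Id}$. Since $h_{M^{1/2}K}(y)=h_K(x)$,
$$G_\nu(M^{1/2}K)=\int y\,h_K(x)\,d\mu=M^{1/2}G_\mu(K).$$
Both inequalities follow by homogeneity. ∎

We use two standard consequences of the Funk–Hecke formula [Gro96, Rub15]. First, the Funk transform $R\phi(u)$, the mean of $\phi$ over $\mathbb S\cap u^\perp$, multiplies harmonics of even degree $k\ge2$ by
$$\lambda_k=(-1)^{k/2}\frac{1\cdot3\cdots(k-1)}{(n-1)(n+1)\cdots(n+k-3)},\qquad|\lambda_k|\ge ck^{-(n-2)/2}. \tag{2}$$
Second, the integral operator with kernel $(a^\top u)|a^\top u|$ annihilates even harmonics and multiplies those of odd degree $k$ by
$$\alpha_k=\frac{c}{\Gamma(2-\frac k2)\,\Gamma(\frac{k+n+2}2)},\qquad|\alpha_k|\ge ck^{-(n+4)/2}. \tag{3}$$

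## 3 The GSG at a kink

In this section, $\nu$ is an isotropic measure and $G=G_\nu$. Our goal is to bound $\mathcal D(\nu)$ in terms of the defect.

### 3.1 Reduction to a hyperplane

The worst subdifferentials are flat.

**Lemma 3.1.** *For every $m\in\{2,3,\dots,\infty\}$,*
$$\varepsilon_m(\nu)=\sup\big\{|e^\top G(K)|:\ e\in\mathbb S,\ K\in\mathcal K_m,\ K\subset e^\perp\big\}.$$

*Proof.* If $K\subset e^\perp$, then $|e^\top G(K)|\le\operatorname{dist}(G(K),K)$. This proves one inequality.

For the other, take any $K\in\mathcal K_m$ and $e\in\mathbb S$. Put $P=P_{e^\perp}$ and write $u=Pu+se$. Sublinearity gives $h_K(u)\le h_K(Pu)+sh_K(e)$ when $s\ge0$, and $h_K(Pu)\le h_K(u)-sh_K(e)$ when $s<0$. In both cases,
$$s\,h_K(u)\le s\,h_K(Pu)+s^2h_K(e).$$
Integrate against $n\nu$, using $h_K(Pu)=h_{PK}(u)$ and $n\int s^2d\nu=1$. We obtain
$$e^\top G(K)-h_K(e)\le e^\top G(PK),$$
where $PK\in\mathcal K_m$. If $G(K)\notin K$, the maximum of the left side over $e$ is $\operatorname{dist}(G(K),K)$. ∎

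### 3.2 Two active pieces

Segments control the odd part of $\nu$.

**Proposition 3.2.** *We have*
$$\sum_{k\text{ odd}}k^{-(n+2)}\|\nu_k\|_{L^2}^2\le C\varepsilon_2(\nu)^2 .$$
*Moreover, $\varepsilon_2(\nu)=0$ if and only if $\nu$ is even, that is, invariant under $u\mapsto-u$.*

*Proof.* The function $\Phi(a)=\int(a^\top u)|a^\top u|\,d\nu(u)$ is $\mathcal C^1$, and $\nabla\Phi(a)=\frac2nG([-a,a])$. For $a\in\mathbb S$, the component of this vector orthogonal to $a$ has norm at most $\frac2n\varepsilon_2(\nu)$. That component is the spherical gradient of $\Phi$. Integrating its square over $\mathbb S$ gives
$$\sum_{k\text{ odd}}k(k+n-2)\,\alpha_k^2\,\|\nu_k\|_{L^2}^2\le\frac4{n^2}\,\varepsilon_2(\nu)^2 .$$
The estimate follows from (3). In particular, $\varepsilon_2(\nu)=0$ forces $\nu$ to be even. Conversely, if $\nu$ is even, then $G([-a,a])=0$, so $G$ sends every segment to its midpoint. ∎

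### 3.3 Three active pieces

Assume now that $n\ge3$. We first pass from triangles to general planar test functions.

**Lemma 3.3.** *Let $E$ be a two-dimensional subspace and let $e\in\mathbb S\cap E^\perp$.*

1. *Every nonempty compact convex set $K\subset E$ satisfies $|e^\top G(K)|\le\frac12\varepsilon_3(\nu)\operatorname{per}(K)$, where the perimeter of a segment is twice its length.*
2. *Let $g:E\to\mathbb R$ be odd and positively homogeneous of degree one, with a $\mathcal C^2$ restriction $g(\theta)$ to the unit circle. Then*
$$\Big|n\int(e^\top u)\,g(P_Eu)\,d\nu(u)\Big|\le\varepsilon_3(\nu)\int_0^{2\pi}|g+g''|\,d\theta .$$

*Proof.* Translation within $E$ does not change $e^\top G(K)$. A triangle or segment with a vertex at $0$ lies in the ball of radius $\frac12\operatorname{per}(K)$ about $0$, so part 1 holds for triangles and segments. Every convex polygon is a Minkowski sum of triangles and segments [Sch14, §3.2], and both $G$ and the perimeter are additive. Hence part 1 holds for polygons, and by continuity for all $K$.

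For part 2, the function $q=|g+g''|$ is continuous and $\pi$-periodic, so it is orthogonal to $\cos\theta$ and $\sin\theta$. Therefore $h+h''=q$ has a $2\pi$-periodic $\mathcal C^2$ solution $h$. Both $v=h$ and $v=h+g$ satisfy $v+v''\ge0$, so they are support functions of convex sets in $E$. Each set has perimeter $\int(v+v'')=\int q$, because $g$ is odd. Apply part 1 to the two sets and subtract. ∎

Let $\phi$ be a smooth even function on $\mathbb S$. Extend it to $\mathbb R^n\setminus\{0\}$ homogeneously of degree zero, and let $H(a)$ be its Hessian. Then $H(-a)=H(a)$, and for orthonormal $a,w$,
$$a^\top H(a)a=0,\qquad\operatorname{tr}H(a)=\Delta\phi(a),\qquad w^\top H(a)w=\frac{d^2}{d\theta^2}\Big|_{\theta=0}\phi(a\cos\theta+w\sin\theta). \tag{4}$$
For $E$ and $e$ as in Lemma 3.3, set $g_{E,e}(0)=0$ and
$$g_{E,e}(x)=e^\top H(a)\,x\qquad(x\in E\setminus\{0\}),$$
where $\pm a$ are the two unit vectors of $E$ orthogonal to $x$. This function satisfies the hypotheses of Lemma 3.3(2).

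**Lemma 3.4 (Averaging identity).** *Let $E$ be a uniformly random two-dimensional subspace, and let $e$ be uniform on $\mathbb S\cap E^\perp$. For every $u\in\mathbb S$,*
$$\mathbb E\big[(e^\top u)\,g_{E,e}(P_Eu)\big]=\frac2{n(n+2)}\,R\Delta\phi(u).$$

*Proof.* Put $p=P_Eu$ and $\tau=\|p\|^2$. Then $\tau$ has the Beta$(1,\frac{n-2}2)$ distribution, so $0<\tau<1$ almost surely and
$$\mathbb E[\tau(1-\tau)]=\frac{2(n-2)}{n(n+2)}.$$
Let $a\in E$ be a unit vector orthogonal to $p$, with random sign. Since $\mathbb E[ee^\top\mid E]=(\operatorname{Id}-P_E)/(n-2)$, the left side of the identity equals
$$\frac1{n-2}\,\mathbb E\big[(u-p)^\top H(a)\,p\big]. \tag{5}$$

Because $u^\top p=\tau$, there is a unit vector $w\perp u$ with
$$p=\tau u+\sqrt{\tau(1-\tau)}\,w,\qquad u-p=(1-\tau)u-\sqrt{\tau(1-\tau)}\,w .$$
Also $a^\top u=a^\top p=0$, so $(a,w)$ is an orthonormal pair in $u^\perp$. By invariance under the orthogonal maps that fix $u$, this pair is uniformly distributed and independent of $\tau$. The terms of (5) that are odd in $w$ have mean zero, and (5) becomes
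$$\frac2{n(n+2)}\,\mathbb E\big[u^\top H(a)u-w^\top H(a)w\big].$$

For every $\theta$, the vector $a\cos\theta+w\sin\theta$ is uniform on $\mathbb S\cap u^\perp$. The last formula in (4) therefore gives $\mathbb E[w^\top H(a)w]=0$. The first two formulas give
$$\Delta\phi(a)=u^\top H(a)u+(n-2)\,\mathbb E[w^\top H(a)w\mid a].$$
Taking expectations yields $\mathbb E[u^\top H(a)u]=R\Delta\phi(u)$. ∎

We can now control the even part of $\nu$ as well.

**Theorem 3.5 (Stability).** *If $n\ge3$ and $\nu$ is isotropic, then $\mathcal D(\nu)\le C\varepsilon_3(\nu)$.*

*Proof.* Let $\phi$ be smooth and even. Parametrize the unit circle of $E$ by arc length as $b(\theta)$. Then $g_{E,e}(\theta)=e^\top H(b'(\theta))\,b(\theta)$, so
$$|g_{E,e}+g_{E,e}''|(\theta)\le C\sum_{j=2}^4\|\nabla^j\phi(b'(\theta))\| .$$
When $E$ and $\theta$ are uniform, $b'(\theta)$ is uniform on $\mathbb S$. Integrate Lemma 3.4 against $\nu$, and apply Fubini's theorem and Lemma 3.3(2). We obtain
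$$\Big|\int R\Delta\phi\,d\nu\Big|\le C\varepsilon_3(\nu)\sum_{j=2}^4\int\|\nabla^j\phi\|\,d\sigma\le C\varepsilon_3(\nu)\,\|\phi\|_{H^4}. \tag{6}$$
The last step uses the Cauchy–Schwarz inequality and the usual equivalence of Sobolev norms on $\mathbb S$.

Fix $k_0$. With sums taken over even $k\in[2,k_0]$, let
$$\Sigma=\sum k^{-(n+2)}\|\nu_k\|_{L^2}^2,\qquad\phi=-\sum\frac{k^{-(n+2)}}{k(k+n-2)\lambda_k}\,\nu_k .$$
Then $\int R\Delta\phi\,d\nu=\Sigma$. By (2),
$$\|\phi\|_{H^4}^2\le C\sum k^{\,8-2(n+2)-4+(n-2)}\,\|\nu_k\|_{L^2}^2=C\Sigma .$$
Thus (6) gives $\Sigma\le C\varepsilon_3(\nu)^2$. Let $k_0\to\infty$ and add the estimate of Proposition 3.2, noting that $\varepsilon_2\le\varepsilon_3$. ∎

## 4 The GSG ad infinitum over an arbitrary shape

A *sample region* is a nonempty compact set $\Omega\subset\mathbb R^n$ that is the closure of its interior and contains the segment $[0,x]$ for every $x\in\Omega$. The origin represents the reference point and may lie on the boundary. Every convex body containing the origin is a sample region.

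**Theorem 4.1 (Shapes that produce subgradients).** *Let $\mu$ be a sampling measure with directional measure $\nu$, and let $\Omega$ be a sample region.*

1. *Suppose that $m=2$, or that $n=2$ and $2\le m\le\infty$. Then $\varepsilon_m(\mu)=0$ if and only if $\nu$ is even. In particular, $\varepsilon_m(\Omega)=0$ if and only if $\Omega=-\Omega$.*
2. *Suppose that $n\ge3$ and $3\le m\le\infty$. Then $\varepsilon_m(\mu)=0$ if and only if $\nu=\sigma$. In particular, $\varepsilon_m(\Omega)=0$ if and only if $\Omega$ is an ellipsoid centered at the origin.*

*Proof.* By Lemma 2.3, $\varepsilon_m(\mu)$ and $\varepsilon_m(\nu)$ vanish together. If $n=2$, compact convex subsets of a hyperplane are segments, so Lemma 3.1 gives $\varepsilon_m(\nu)=\varepsilon_2(\nu)$. The first claim of part 1 now follows from Proposition 3.2.

In part 2, $\varepsilon_m(\nu)=0$ implies $\nu=\sigma$ by Theorem 3.5. Conversely, if $K\subset e^\perp$, then $(e^\top u)h_K(u)$ changes sign under reflection in $e^\perp$. Hence $e^\top G_\sigma(K)=0$, and Lemma 3.1 gives $\varepsilon_m(\sigma)=0$.

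Now let $\mu$ be Lebesgue measure on $\Omega$, and let $\rho$ be the radial function of $\Omega'=M^{-1/2}\Omega$. Integration in polar coordinates shows that $d\nu$ is a constant multiple of $\rho^{n+2}d\sigma$. Thus $\nu$ is even exactly when $\Omega'=-\Omega'$ up to a null set, and $\nu=\sigma$ exactly when $\Omega'$ is a centered ball up to a null set. Two sets that are the closures of their interiors and differ by a null set are equal.

Finally, if $\Omega'$ is a centered ball, then $\Omega$ is a centered ellipsoid. Conversely, if $\Omega$ is the image of the unit ball under an invertible matrix $A$, then $M$ is a multiple of $AA^\top$, so $\Omega'$ is a centered ball. ∎

We illustrate the theorem with the sampling schemes of [HJP21].

**Example 4.2 (Reference point at a vertex).** Let $\Omega=[0,1]^2$, $x^0=0$ and $f(x)=|x_1-x_2|$. For every $t>0$,
$$\nabla_sf(0;\Omega,t)=\frac17\begin{bmatrix}48&-36\\-36&48\end{bmatrix}\begin{bmatrix}1/6\\1/6\end{bmatrix}=\begin{bmatrix}2/7\\2/7\end{bmatrix}.$$
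This is not a subgradient, because the coordinates of every subgradient sum to zero.

**Example 4.3 (The centered cube).** Let $\Omega=[-1,1]^n$ with $n\ge3$, and let $h(x)=\max\{x_1,x_2,x_3\}$. For $x$ uniform on $\Omega$, integration by parts shows that the first coordinate of $\nabla_sh(0;\Omega,t)$ is
$$3\,\mathbb E[x_1h(x)]=\frac32\,\mathbb E\big[(1-x_1^2)\,\partial_1h(x)\big]=\frac34\int_{-1}^1(1-s^2)\Big(\frac{1+s}2\Big)^2ds=\frac3{10}.$$
The next two coordinates are the same, and any others vanish. Consequently, the convex function
$$f(x)=\max\{x_1,x_2,x_3\}-\tfrac3{10}(x_1+x_2+x_3)$$
has GSG ad infinitum equal to zero at the origin, at every scale. Yet $f(-s,\dots,-s)=-s/10$, so $f$ has no minimizer. A stopping test based on a small GSG and a small sampling radius would accept the origin.

**Remark 4.4 (Polar grids).** The distribution of the points matters even in a ball. An unweighted polar grid converges to the measure that is uniform in the spherical *coordinates*. Section 5 of [HJP21] replaces this measure by Lebesgue measure through an identity $S_RJ=KS_R$, which does not hold in general. For example, for $f=x_1^3$ on the unit disc with $x^0=0$, the first coordinates of the two limits are $9/20$ and $1/2$, respectively. The formulas of that section are valid for uniformly distributed points.

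For $n\ge3$, the limiting directions of a polar grid have density proportional to $(\sin^{n-2}\phi_1\cdots\sin\phi_{n-2})^{-1}$ with respect to $\sigma$. Passing to $\nu$ applies a smooth positive weight and a diffeomorphism of $\mathbb S$, so the density remains essentially unbounded. By Theorem 4.1, the polar grid ad infinitum fails on some maximum of three linear functions.

## 5 Optimal error bounds for finitely many points

When $n\ge3$, Theorem 4.1 shows that $\varepsilon_3(S)>0$ for every finite sample set. We now determine how small this defect can be.

### 5.1 The lower bound

**Proposition 5.1.** *If $n\ge3$ and $S\in\mathbb R^{n\times N}$ has full row rank, then*
$$\varepsilon_3(S)\ge c\,\kappa(S)^{-1}N^{-\frac{n+2}{2n-2}} .$$

*Proof.* The directional measure $\nu$ is supported on at most $N$ points. Choose $2N$ disjoint spherical caps of radius $r=cN^{-1/(n-1)}$. At least $N$ of them miss the support of $\nu$. Place a rescaled smooth bump on each of $N$ such caps, and let $\psi$ be the sum of these bumps. Then
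$$0\le\psi\le1,\qquad\int\psi\,d\nu=0,\qquad\int\psi\,d\sigma\ge c,$$
and the derivatives of $\psi$ of order $j$ are $O(r^{-j})$.

Hence $\|\psi\|_{H^j}\le Cr^{-j}$ for a fixed even integer $j\ge(n+2)/2$. Interpolating with $\|\psi\|_{L^2}\le1$ gives $\|\psi\|_{H^{(n+2)/2}}\le Cr^{-(n+2)/2}$. By (1), $\mathcal D(\nu)\ge cr^{(n+2)/2}$. Theorem 3.5 and Lemma 2.3 complete the proof. ∎

### 5.2 The upper bound

Following the scheme of [Mat96, Sie23], we start with many points and repeatedly discard a fixed fraction of them. We need three known facts, in which $\gamma$ is a standard Gaussian vector in $\mathbb R^N$.

**(A) Partial colouring** [Rot17, Theorem 8 and the preceding remark]. There is an absolute constant $\beta\in(0,1)$ with the following property. Let $N\ge1/\beta$, let $D\subset\mathbb R^N$ be closed, convex and symmetric with $\mathbb P(\gamma\in D)\ge e^{-\beta N}$, and let $V$ be a subspace of codimension at most $\beta N$. Then some point of $D\cap V\cap[-1,1]^N$ has at least $\beta N$ coordinates equal to $\pm1$.

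**(B) Gaussian correlation** [Roy14]. For finitely many closed symmetric convex sets $D_i$, we have $\mathbb P(\gamma\in\bigcap_iD_i)\ge\prod_i\mathbb P(\gamma\in D_i)$.

**(C) A maximal inequality.** Let $r(A;\xi)$ be a semialgebraic function. For any parameter set $\mathcal A$, points $\xi_j$, real numbers $b_j$, and bounds $F_j\ge\sup_{A\in\mathcal A}|r(A;\xi_j)|$,
$$\mathbb E\sup_{A\in\mathcal A}\Big|\sum_j\gamma_jb_j\,r(A;\xi_j)\Big|\le C_r\Big(\sum_jb_j^2F_j^2\Big)^{1/2},$$
where $C_r$ depends only on $r$. Indeed, the subgraphs of the functions $r(A;\cdot)$ have finite VC dimension [GJ95], so the uniform covering bound and Dudley's inequality apply [VW96, Theorem 2.6.7 and Corollary 2.2.8].

For $l\geq0$, divide each facet of $[-1,1]^n$ into $2^{l(n-1)}$ congruent cubes and project them radially to $\mathbb S$. Assigning boundaries consistently, we obtain nested partitions $\mathcal P_l$ of $\mathbb S$ into $J_l=2n\,2^{l(n-1)}$ cells. Each cell has diameter at most $C2^{-l}$ and $\sigma$-measure at most $C2^{-l(n-1)}$.

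Call a finitely supported nonnegative measure $\nu$ on $\mathbb S$ *$l$-exact* if
$$\int_Quu^\top d\nu=\int_Quu^\top d\sigma\qquad\text{for all }Q\in\mathcal P_l .$$
Such a measure is isotropic and is $l'$-exact for all $l'\le l$. Taking traces gives $\nu(Q)=\sigma(Q)$. Fix $m<\infty$, and put
$$d_m(\nu,\nu')=\sup_{K\in\mathcal K_m}\|G_\nu(K)-G_{\nu'}(K)\| .$$

**Lemma 5.2 (Discarding points).** *There is $B=B(n)\ge n^2$ with the following property. If $\nu$ is $l$-exact and has $N>BJ_l$ atoms, then some $l$-exact measure $\nu'$ has at most $(1-\beta/2)N$ atoms and satisfies*
$$d_m(\nu,\nu')\le C2^{-l(n+2)/2}.$$

*Proof.* Put $\delta=2^{-l}$. Let $u_j$ be the atoms of $\nu$ and $w_j$ their weights. Exactness gives $w_j\le C\delta^{n-1}$. Fix one point in each cell, and let $v_j$ be the fixed point in the cell of $u_j$. The subspace
$$V=\Big\{\chi\in\mathbb R^N:\ \sum_{u_j\in Q}\chi_jw_ju_ju_j^\top=0\ \text{ for all }Q\in\mathcal P_l\Big\}$$
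has codimension at most $n^2J_l$. For $\chi\in V\cap[-1,1]^N$, the weights $(1+\chi_j)w_j$ define an $l$-exact measure $\nu'$.

*Step 1: decomposition of the error.* Let $A=(a_1,\dots,a_m)$ be a list of points of the unit ball, with convex hull $K$. Define
$$r_{pq}(A;v,u)=\begin{cases}|(a_p-a_q)^\top u|&\text{if }a_p^\top x=a_q^\top x=h_K(x)\text{ for some }x\in[v,u],\\0&\text{otherwise.}\end{cases}$$
This function is semialgebraic by the Tarski–Seidenberg theorem.

If $v_j\ne u_j$, these vectors are linearly independent, since no cell contains antipodal points. For almost every $A$, therefore, no two of the functions $a_p^\top x$ agree at any $u_j$ or $v_j$, and no three agree at a point of any segment $[v_j,u_j]$. By continuity, it suffices to bound the error for such $A$.

Let $p_0,\dots,p_s$ be the successive maximizing indices as $x$ moves from $v_j$ to $u_j$. Each difference $(a_{p_i}-a_{p_{i-1}})^\top x$ passes from negative to positive along the segment. Telescoping gives
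$$h_K(u_j)-a_{p_0}^\top u_j=\sum_{i=1}^s\big|(a_{p_i}-a_{p_{i-1}})^\top u_j\big|=\sum_{p<q}r_{pq}(A;v_j,u_j).$$
The index $p_0$ depends only on the cell. The linear terms thus cancel when $\chi\in V$, and
$$G_{\nu'}(K)-G_\nu(K)=n\sum_{p<q}\sum_j\chi_jw_j\,r_{pq}(A;v_j,u_j)\,u_j . \tag{7}$$

*Step 2: localization near an equator.* Let $Z$ be a $\delta$-net of $\mathbb S$ with $|Z|\le C_1J_l$, where $C_1$ depends only on $n$. For $z\in Z$, let $\mathcal A_z$ consist of the lists with $a_1\ne a_2$ for which $(a_1-a_2)/\|a_1-a_2\|$ is within $\delta$ of $z$. Define the seminorm
$$\|\chi\|_z=\sup_{A\in\mathcal A_z}\Big\|\sum_j\chi_jw_j\,r_{12}(A;v_j,u_j)\,u_j\Big\| .$$

If $r_{12}(A;v_j,u_j)\ne0$, then $u_j$ is within $C\delta$ of the hyperplane $(a_1-a_2)^\perp$. For $A\in\mathcal A_z$, it follows that
$$0\le r_{12}(A;v_j,u_j)\le C\delta\,\mathbf 1_{\{|z^\top u_j|\le C\delta\}} .$$
The cells meeting the band $\{|z^\top u|\le C\delta\}$ lie in a larger band of width $O(\delta)$. Since $\nu(Q)=\sigma(Q)$, the first band has $\nu$-measure $O(\delta)$. Applying (C) to each coordinate gives
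$$\mathbb E\|\gamma\|_z\le C\delta\Big(\sum_{|z^\top u_j|\le C\delta}w_j^2\Big)^{1/2}\le C\delta\,(\delta^{n-1}\cdot\delta)^{1/2}\le C_2\,\delta^{(n+2)/2}.$$

*Step 3: choice of $\chi$.* By Markov's inequality, each set
$$D_z=\{\chi:\|\chi\|_z\le2C_2\delta^{(n+2)/2}\}$$
has Gaussian measure at least $1/2$. By (B), their intersection $D$ has Gaussian measure at least $2^{-C_1J_l}$.

Take $B=\max\{n^2,C_1\}/\beta$. Then (A) provides $\chi\in D\cap V\cap[-1,1]^N$ with at least $\beta N$ coordinates equal to $\pm1$. Replacing $\chi$ by $-\chi$ if necessary, at least $\beta N/2$ of them equal $-1$, and the corresponding atoms disappear.

After a permutation of the list $A$, each inner sum in (7) has norm at most $\|\chi\|_z$ for some $z\in Z$. Hence $d_m(\nu,\nu')\le nm^2C_2\,\delta^{(n+2)/2}$. ∎

**Proposition 5.3.** *For every $l\ge0$, there is an $l$-exact measure $\nu$ with at most $BJ_l$ atoms and $d_m(\nu,\sigma)\le C2^{-l(n+2)/2}$.*

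*Proof.* Choose an integer $l^*\ge l(n+2)/2$. For $Q\in\mathcal P_{l^*}$, the mean of $uu^\top$ over $Q$ belongs to $\operatorname{conv}\{uu^\top:u\in Q\}$. Carathéodory's theorem therefore yields an $l^*$-exact measure $\nu^{(l^*)}$ with at most $n^2J_{l^*}\le BJ_{l^*}$ atoms. For $K\in\mathcal K_m$, the map $u\mapsto uh_K(u)$ is $2$-Lipschitz on $\mathbb S$, so $d_m(\nu^{(l^*)},\sigma)\le C2^{-l^*}$.

Suppose that $\nu^{(i+1)}$ is $(i+1)$-exact with at most $BJ_{i+1}=2^{n-1}BJ_i$ atoms. It is also $i$-exact. Apply Lemma 5.2 at level $i$ until at most $BJ_i$ atoms remain, and call the result $\nu^{(i)}$. The number of applications is bounded in terms of $n$, so
$$d_m(\nu^{(i)},\nu^{(i+1)})\le C2^{-i(n+2)/2}.$$
Summing over $l\le i<l^*$ shows that $\nu=\nu^{(l)}$ has the required properties. ∎

**Theorem 5.4 (Optimal error bound for the GSG at a kink).** *Let $n\ge3$ and $3\le m<\infty$, or let $n=3$ and $m=\infty$. There are constants $c=c(n)>0$ and $C=C(n,m)$ such that, for all $N\ge n$ and $\kappa_0\ge1$,*
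$$\frac c{\kappa_0}\,N^{-\frac{n+2}{2n-2}}\ \le\ \inf_S\varepsilon_m(S)\ \le\ C\,N^{-\frac{n+2}{2n-2}} .$$
*The infimum is over matrices $S$ of full row rank with $n$ rows, at most $N$ columns and $\kappa(S)\le\kappa_0$.*

*Proof.* The lower bound follows from Proposition 5.1, since $\varepsilon_m\ge\varepsilon_3$.

For the upper bound, first let $m<\infty$. If $N<BJ_0$, take $S=\operatorname{Id}$ and enlarge $C$. Otherwise, take the largest $l$ with $BJ_l\le N$, so that $2^{-l}\le CN^{-1/(n-1)}$. Let $\nu$ be the measure of Proposition 5.3, with atoms $u_j$ and weights $w_j$, and let $S$ have columns $\sqrt{w_j}\,u_j$. Then $SS^\top=\operatorname{Id}/n$, so $\kappa(S)=1$, and $G_S=G_\nu$. Since $G_\sigma(K)\in K$,
$$\varepsilon_m(S)\le d_m(\nu,\sigma)\le CN^{-\frac{n+2}{2n-2}} .$$

Finally, let $n=3$ and $m=\infty$. A planar convex subset of the unit ball has perimeter at most $2\pi$. Lemmas 3.1 and 3.3(1) therefore give $\varepsilon_\infty(\nu)\le\pi\varepsilon_3(\nu)$ for every isotropic $\nu$. The matrix constructed for $m=3$ thus serves for all convex functions. ∎

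Some restriction on the condition number is necessary, as the last example shows.

**Example 5.5 (A thin cone).** Let $n=3$, $N\ge3$ and $\eta=N^{-2}$. Let $S$ have columns $(1,\eta y_j)$, where $y_1,\dots,y_N$ are equally spaced on the unit circle. For $K\in\mathcal K_\infty$, the function
$$F(y)=\frac{h_K(1,\eta y)-h_K(1,0)}{\eta}$$
is convex and $1$-Lipschitz on $\mathbb R^2$. Since $SS^\top=N\operatorname{diag}(1,\eta^2/2,\eta^2/2)$,
$$G_S(K)=\Big(h_K(1,0)+O(\eta),\ \ \frac2N\sum_jy_jF(y_j)\Big).$$

On the unit circle, the second angular derivative of $F$ is a measure bounded below by $-d\theta$ and of total mass zero. Its total variation is therefore at most $4\pi$. By the trapezoidal error bound and the divergence theorem, $\frac2N\sum_jy_jF(y_j)$ is within $O(N^{-2})$ of the mean of $\nabla F$ over the unit disc.

For almost every $y$ in the disc, the point of $K$ exposed by $(1,\eta y)$ has the form $(h_K(1,0)+O(\eta),\nabla F(y))$. The mean of these points belongs to $K$. Hence $\varepsilon_\infty(S)=O(N^{-2})$, which is of smaller order than $N^{-5/4}$. Here $\kappa(S)=\sqrt2\,N^2$.

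## 6 Conclusion and future research directions

For smooth functions, a centered cube and a centered ball give the same order of accuracy. At a kink with three active pieces in three or more variables, they differ, and only centered ellipsoids always produce a subgradient. With $N$ well-conditioned points and a fixed number of pieces, the unavoidable error has order $N^{-(n+2)/(2n-2)}$. This lower bound concerns the GSG. It does not apply to adaptive methods that reconstruct a polyhedral subdifferential, such as those of [AH18].

We leave three questions open. First, for $n\ge4$ our lower bound holds for all convex functions, but our upper bound depends on the number of pieces, so the optimal order of $\varepsilon_\infty$ is undetermined. Second, Example 5.5 suggests looking for the exact trade-off between defect and condition number. Third, the sample sets of Theorem 5.4 come from an existence proof, and explicit sets with the same accuracy would be useful.
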